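# A short proof of the optimal rate of density estimation for maps conjugate to r-adic transformations

Claude

*Autonomous unpublished manuscript*

**Résumé**

On considère une transformation d'un intervalle, conjuguée à une transformation $r$-adique par un difféomorphisme croissant, dont l'état initial suit la loi invariante absolument continue. Lardjane a montré que l'estimateur de Parzen-Rosenblatt à noyau rectangulaire converge alors en moyenne quadratique aux points de continuité de la densité, pour les fenêtres usuelles, et qu'il atteint la vitesse $n^{-4/5}$ si la densité et sa dérivée seconde sont bornées sur $\mathbb R$. Cette note en donne une preuve courte, fondée sur l'intégration d'une fonction périodique. Le même calcul majore le risque, pour tout $n$ et toute fenêtre, par $(r+1)/(r-1)$ fois celui du cas i.i.d.

**Abstract**

Consider an interval map conjugate to an $r$-adic transformation by an increasing diffeomorphism, and started from its absolutely continuous invariant law. Lardjane showed that the Parzen-Rosenblatt estimator with rectangular kernel then converges in quadratic mean at continuity points of the density, for the usual bandwidths, and that it attains the rate $n^{-4/5}$ if the density and its second derivative are bounded on $\mathbb R$. This note gives a short proof, based on integrating one periodic function. The same calculation bounds the risk, for every sample size and bandwidth, by $(r+1)/(r-1)$ times the risk of the i.i.d. case.

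MOTS-CLÉS : Estimation de densité, systèmes dynamiques, transformations $r$-adiques, fonctions périodiques.

KEYWORDS : Density estimation, dynamical systems, $r$-adic transformations, periodic functions.

## 1 Introduction

Let $T$ be a transformation of an interval which preserves a probability measure $\mu$ with density $f$. If the initial state $X_0$ is drawn from $\mu$, all the states $X_t=T^t(X_0)$ have density $f$, and one may try to recover $f$ with the estimator of Parzen and Rosenblatt [7, 10]. These observations are all functions of the first one, so the theory for independent or strongly mixing data does not apply.

Bosq [1] gave conditions under which the quadratic error for such data is $O((\log n/n)^{4/5})$. Lardjane [6, Theorem 4.1] reached the i.i.d. rate $O(n^{-4/5})$ for maps conjugate to $u\mapsto ru \bmod 1$, when $f$ and $f''$ are bounded. His proof uses an independent partition and its iterated refinements. It sorts the cells according to their position relative to an interval, and carries the resulting mixing inequality through several intermediate statements.

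A second route goes through the theory of weak dependence; see Prieur [9], Dedecker and Prieur [3], and Dedecker and Merlevède [2, Remark 2.1 and Section 6.1]. One reverses time to obtain a Markov chain, bounds its dependence coefficients, and applies a covariance inequality for functions of bounded variation. That route covers many more maps and kernels than are considered here.

This note proves Lardjane's theorem in full without partitions, Markov chains, transfer operators or dependence coefficients. We keep the usual decomposition into bias and variance, and the usual sum over covariances. Everything concerning the dynamics is replaced by one observation: after a change of variable, each covariance is the integral of a single periodic function of mean zero over an interval, and whole periods contribute nothing. The resulting bound compares directly with the binomial variance, with the best possible constant.

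The tools are classical. Discarding whole periods is the familiar device behind Fejér's lemma on $\int F(u)G(mu)\,du$ [12, Chapter II]. Sums $\sum_t g(2^tu)$ were studied by Kac [5]. Correlation bounds of order $r^{-k}$ for intervals go back at least to Philipp [8], and Fukuyama [4] computed the correlations of centred periodic indicators exactly in his work on discrepancies. No novelty is claimed for such estimates. The contribution is to reduce the whole statistical theorem to one short calculation of this kind. No result of the works cited is used in the proof.

## 2 Preliminary results

Write $\{u\}$ for the fractional part of $u$. Fix an integer $r\ge2$ and let $S(u)=\{ru\}$. Let $-\infty\le a<b\le+\infty$, and let $\phi:(a,b)\to(0,1)$ be an increasing diffeomorphism, extended by $\phi(a)=0$ and $\phi(b)=1$. As in [6], $\mathcal C$ denotes the class of all maps
$$T=\phi^{-1}\circ S\circ\phi$$
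obtained in this way. Let $\mu$ be the law with distribution function $\phi$. Its density on $\mathbb R$ is $f=\phi'\,\mathbb I_{(a,b)}$.

Let $X_0$ have law $\mu$, and set $X_t=T^t(X_0)$. Then $U=\phi(X_0)$ is uniform on $(0,1)$, and almost surely
$$\phi(X_t)=\{r^tU\}\qquad\text{for all } t\ge0. \tag{1}$$
The convention chosen for $S$ at multiples of $1/r$ affects only countably many initial states.

If $H$ is bounded, measurable and of period 1, and $m\ge1$ is an integer, then
$$\int_0^1H(mu)\,du=\frac1m\int_0^mH=\int_0^1H. \tag{2}$$
In particular $\{r^tU\}$ is uniform, so every $X_t$ has law $\mu$.

## 3 Some inequalities

**Lemma 3.1** *Let $T\in\mathcal C$, let $W\subset\mathbb R$ be an interval, and put $p=\mu(W)$. For every $n\ge1$, the number of visits $N=\sum_{t=0}^{n-1}\mathbb I_W(X_t)$ has mean $np$ and satisfies*
$$\operatorname{Var}N\le\frac{r+1}{r-1}\,np(1-p).$$

*Proof.* The set $I=\phi(W\cap(a,b))$ is an interval of length $p$. Let $g$ be the function of period 1 which equals $\mathbb I_I-p$ on $[0,1)$. It has mean zero, and (1) gives $N-np=\sum_{t=0}^{n-1}g(r^tU)$ almost surely.

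In the integral of $g$ over a bounded interval $J$, whole periods may be discarded. What remains of $J$ is shorter than one period, so
$$\int_Jg\le\int_0^1\max(g,0)=p(1-p). \tag{3}$$
Hence, for all integers $s,k\ge0$,
$$\mathbb E\big[g(r^sU)\,g(r^{s+k}U)\big]=\int_0^1g(u)\,g(r^ku)\,du=\int_Ig(r^ku)\,du=r^{-k}\int_{r^kI}g\;\le\;r^{-k}p(1-p). \tag{4}$$
The first equality is (2) with $m=r^s$. The second holds because $g=\mathbb I_I-p$ on $[0,1)$ and $\int_0^1g(r^ku)\,du=0$. Summing over all pairs of times,
$$\operatorname{Var}N\le p(1-p)\sum_{s,t=0}^{n-1}r^{-|s-t|}\le np(1-p)\Big(1+\frac2{r-1}\Big).\qquad\blacksquare$$

The constant in the lemma cannot be lowered. Take $I=(0,p)$ with $p=r^{-j}$. The covariance in (4) equals $p(r^{-k}-p)$ for $k<j$ and vanishes for $k\ge j$. Therefore
$$\frac{\operatorname{Var}N}{np(1-p)}=1+2\sum_{1\le k<\min(j,n)}\Big(1-\frac kn\Big)\frac{r^{-k}-p}{1-p},$$
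which tends to $(r+1)/(r-1)$ as $j,n\to\infty$, by dominated convergence.

## 4 Invariant density estimation

For bandwidths $h_n>0$, the Parzen-Rosenblatt estimator with rectangular kernel is
$$f_n(x)=\frac1{nh_n}\sum_{t=0}^{n-1}\mathbb I_{[-1/2,1/2]}\Big(\frac{x-X_t}{h_n}\Big).$$
Let $\mathcal C_{2,1}(B)$ be the set of twice differentiable functions on $\mathbb R$ with $\|f\|_\infty<B$ and $\|f''\|_\infty<B$. The following is Theorem 4.1 of [6], with an explicit constant.

**Theorem 4.1** *Let $T\in\mathcal C$, let $X_0$ have law $\mu$, and let $x$ be a continuity point of $f$. If $h_n\to0$ and $nh_n\to\infty$, then*
$$\mathbb E[(f_n(x)-f(x))^2]\longrightarrow0.$$
*If $f\in\mathcal C_{2,1}(B)$ and $h_n=c\,n^{-1/5}$ with $c>0$, then for all $x\in\mathbb R$ and $n\ge1$,*
$$\mathbb E[(f_n(x)-f(x))^2]\le\Big(\frac{B^2c^4}{576}+\frac{3B}c\Big)\,n^{-4/5}.$$

*Proof.* Apply Lemma 3.1 to $W=[x-h_n/2,\,x+h_n/2]$. Then $f_n(x)=N/(nh_n)$, and its mean is
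$$m_n=\frac p{h_n}=\int_{-1/2}^{1/2}f(x+h_nv)\,dv.$$
Since $(r+1)/(r-1)\le3$,
$$\mathbb E[(f_n(x)-f(x))^2]\le(m_n-f(x))^2+\frac{3m_n}{nh_n}. \tag{5}$$
If $h_n\to0$, continuity at $x$ gives $m_n\to f(x)$, and the first assertion follows.

If $f\in\mathcal C_{2,1}(B)$, then $m_n\le B$. In Taylor's formula for $f(x+h_nv)$ the linear term integrates to zero, so
$$|m_n-f(x)|\le\frac{Bh_n^2}2\int_{-1/2}^{1/2}v^2\,dv=\frac{Bh_n^2}{24}.$$
Substituting these bounds and $h_n=c\,n^{-1/5}$ in (5) gives the second assertion. $\blacksquare$

The lemma also gives a comparison with independent data which needs no smoothness of $f$.

**Corollary 4.1** *Let $T\in\mathcal C$ and let $X_0$ have law $\mu$. Let $f_n^*$ be the same estimator computed from $n$ independent observations with law $\mu$. For all $n\ge1$, $h_n>0$ and $x\in\mathbb R$,*
$$\mathbb E[(f_n(x)-f(x))^2]\le\frac{r+1}{r-1}\;\mathbb E[(f_n^*(x)-f(x))^2].$$

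*Proof.* The two estimators have the same bias. For independent observations the number of visits to $W$ is binomial, with variance $np(1-p)$. Lemma 3.1 concludes. $\blacksquare$

The logistic map $L(x)=4x(1-x)$ needs a separate word. It is presented in [6] as a member of $\mathcal C$, but $L$ is continuous, whereas every map in $\mathcal C$ jumps at $\phi^{-1}(1/r)$. The proof above nevertheless covers it. With the parametrization of Ulam and von Neumann [11], $X_0=\sin^2(\pi U)$ has the invariant law $Beta(\frac12,\frac12)$, and $L^t(X_0)=\sin^2(\pi2^tU)$.

Repeat the proof of Lemma 3.1 with $r=2$ and $I=\{u\in[0,1):\sin^2(\pi u)\in W\}$. This set is a union of at most two disjoint intervals, of total length $p$. Inequality (3) is unchanged, and the bound in (4) is doubled for $k\ge1$. Thus $\operatorname{Var}N\le5np(1-p)$, and (5) holds with 5 in place of 3. Taylor's formula was used only on $W$, and the $Beta(\frac12,\frac12)$ density is smooth on $(0,1)$. At each fixed $x\in(0,1)$ we therefore obtain consistency when $h_n\to0$ and $nh_n\to\infty$, and the rate $O(n^{-4/5})$ when $h_n=c\,n^{-1/5}$.

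Finally, these results can be read deterministically, as in [6]. The estimate is a function $f_n(x_0,x)$ of the initial state $x_0$, and the risk bounded above is
$$\int_{[a,b]}(f_n(x_0,x)-f(x))^2\,d\mu(x_0).$$
For a map in $\mathcal C$, Corollary 4.1 says that the squared error made from $n$ consecutive states, averaged over the initial state under $\mu$, is at most three times the risk of an independent sample of the same size.
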